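# Multi-criteria Dynamic Programming on Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential decision problems whose returns lie in a complete metric space and are compared by a total ordering that need not be closed. Gábor, Kalmár and Szepesvári obtained the Bellman equation and optimal stationary policies for finite problems of this kind. They assumed that the ordering is complete and countably transitive and that value iteration converges. The last assumption can fail with two states and two lexicographic criteria. We show that for monotone contracting problems countable transitivity is the exact condition needed. On any state space, with compact sets of action values, it yields a stationary policy that is optimal among all history-dependent policies, and its evaluation is the greatest solution of the Bellman equation. If the reversed ordering is also countably transitive, the solution is unique, and the result extends to alternating games and, for finite action sets, to measurable state spaces. We also show that no learning algorithm converges on all countable problems with three criteria.

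## 1 Introduction

With a single discounted criterion, the infinite-horizon optimum is the limit of the finite-horizon optima. With ranked criteria this is no longer so. Consider an heiress who may take one coin now, or an annuity paying one coin a year from next year on. She discounts by one half, so the two offers are worth the same. Money is her first criterion. Her second is peace of mind, which only the annuity provides, so she should take the annuity. Over any finite horizon, however, the annuity pays slightly less, and the second criterion is never consulted. Value iteration started from zero recommends the single coin forever.

Gábor et al. [1998, Theorem 2.1] developed a general theory for such problems. Their returns lie in a Banach space with a complete total ordering. The ordering is *countably transitive*: the limit of an increasing convergent sequence majorizes its terms. The states and actions are finite in number, and reinforcement is propagated by a monotone contraction. They further assume that the optimal value operator has a unique fixed point, to which value iteration converges from every starting point. From this they derive the Bellman equation, the optimality of myopic policies and the validity of policy improvement. They also argue that the convergence assumption holds for all componentwise lexicographic problems, but the heiress's problem is a counterexample (Section 4). It is therefore natural to ask what can be proved without it.

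Monotone contraction models with real returns are due to Denardo [1967], and infinite-horizon models with ordinal preferences to Sobel [1975]. Among recent results for finite problems, Shakerinava et al. [2025] obtain optimal stationary policies in lexicographic MDPs with triangular discount matrices, and Chatterjee et al. [2020] treat stochastic games with lexicographic reachability and safety objectives. Gimbert and Zielonka [2016] reduce stationary optimality in finite games with general preferences to the one-player case. Kozachinskiy [2021] characterizes the continuous real payoffs that admit positional strategies on finite graphs.

The closest general theory is that of Sargent and Stachurski [2025], who work on partially ordered sets. Their Theorem 5.4 covers finitely many order-stable policy operators. It already removes the convergence assumption for *finite* problems when both the ordering and its reverse are countably transitive. With infinitely many policies they need chain completeness, or countable completeness together with order continuity. This covers, for example, a compact invariant box in lexicographic $\mathbf R^n$ when measurability is not required. Peng, Stachurski and Yang [2026] dispense with order continuity, but need a closed ordering and a countable completeness property. Peng, Stachurski and Yeh [2026] allow very general discounting for real returns. These theories do not require a one-step contraction, and in that respect they are more general than ours. But beyond finite problems they reach a solution through order completeness or convergent iteration, and countable transitivity supplies neither.

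In this article we show that neither is needed. We remove from the theorem of Gábor et al. the assumptions on the optimal value operator, the completeness of the ordering, the linear structure and the finiteness of the problem, and we strengthen its conclusion to history-dependent policies. The remaining condition on the ordering is necessary. We then extend the theorem to alternating games and to measurable state spaces.

The method is to choose the policy before the optimal value is known to exist. In each state we select an action that is used by arbitrarily good policies, much as conserving actions are selected in gambling theory [Dubins and Savage, 1965]. We then show that every attainable return begins an increasing sequence that converges to the return of the selected policy.

Section 2 states the theorems. Section 3 shows that no convergent algorithm can take the place of value iteration. Examples are worked out in Section 4, and Section 5 concludes. The theorems are proved in the Appendix.

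## 2 Ordinal dynamic programming without value iteration

The *return space* $\mathcal R$ is a complete metric space with metric $d$ and a total ordering $\le$. The ordering is *countably transitive* if
$$r_0\le r_1\le r_2\le\cdots \ \text{ and }\ r_n\to r \quad\text{imply}\quad r_0\le r .$$
We call it *two-sided* if both it and its reverse are countably transitive. Lexicographic orderings of $\mathbf R^n$ are two-sided. For a set $Y$, let $V(Y)$ be the space of bounded functions $Y\to\mathcal R$, with the pointwise ordering and the supremum metric, also written $d$.

An abstract dynamic programming problem (ADP) consists of a set of states $X$, nonempty action sets $\mathcal A(x)$, and a reinforcement-propagating operator $\mathcal Q:V\to V(Z)$. Here $V=V(X)$ and $Z=\{(x,a):a\in\mathcal A(x)\}$. The *action value* $(\mathcal Qv)(x,a)$ is the return of taking $a$ in $x$ when the future is evaluated by $v$.

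A *policy* $\pi$ assigns an action in $\mathcal A(x_t)$ to each sequence of states $(x_0,\dots,x_t)$. Past actions need not be listed, since past states determine them. Let $\Pi$ be the set of policies, and let $\pi^x(x_0,\dots,x_t)=\pi(x,x_0,\dots,x_t)$ be the continuation of $\pi$ after $x$. The *evaluations* $v_\pi$ are defined by
$$v_\pi(x)=(\mathcal Qv_{\pi^x})(x,\pi(x)),\qquad \pi\in\Pi,\ x\in X. \tag{1}$$
When $\mathcal Q$ is a contraction, the right side defines a contraction of $V(\Pi\times X)$, so (1) has exactly one bounded solution. A policy is *optimal* if its evaluation majorizes that of every policy.

A policy is *stationary* if it depends only on the last state. Its evaluation is then the fixed point of $(T_\pi v)(x)=(\mathcal Qv)(x,\pi(x))$. The *optimal value operator* is
$$(Tv)(x)=\max_{a\in\mathcal A(x)}(\mathcal Qv)(x,a), \tag{2}$$
and a stationary $\pi$ is *myopic* for $v$ if $T_\pi v=Tv$.

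**Theorem 2.1** *Consider an ADP with arbitrary sets of states and actions. Assume that (i) the ordering is countably transitive; (ii) $\mathcal Q$ is monotone; (iii) $d(\mathcal Qv,\mathcal Qw)\le\gamma\, d(v,w)$ for some $\gamma<1$ and all $v,w\in V$; and (iv) for all $v$ and $x$, the set $\{(\mathcal Qv)(x,a):a\in\mathcal A(x)\}$ is compact or, more generally, has compact closure and contains an upper bound of that closure. Then the maxima in (2) exist, and:*

(a) *There is an optimal stationary policy. Its evaluation $v^*$ satisfies $Tv^*=v^*$, and $v\le v^*$ for every $v\in V$ with $v\le Tv$.*

(b) *A stationary policy is optimal if and only if it is myopic for $v^*$.*

(c) *If $\pi'$ is stationary and $T_{\pi'}v_\pi\ge v_\pi$, then $v_{\pi'}\ge v_\pi$, with equality only if $T_{\pi'}v_\pi=v_\pi$.*

(d) *If the ordering is two-sided, $v^*$ is the only fixed point of $T$ in $V$.*

*Conversely, if (i) fails, then some ADP over $\mathcal R$ satisfies (ii) and (iii), has compact sets of action values, and has no optimal policy.*

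Condition (iv) holds if $\mathcal A(x)$ is finite, or if it is compact and the action values are continuous in $a$. For real returns it says only that the maxima in (2) are attained. No continuity of $\mathcal Q$ under pointwise convergence is assumed.

For a single decision with no future, the equivalence reduces to a known fact: every nonempty compact set has a greatest element exactly when the ordering is countably transitive. This goes back to Smith [1974]; see Kukushkin [2008], where the property is called $\omega$-transitivity. Theorem 2.1 says that an infinite horizon and an arbitrary state space demand nothing more of the ordering.

Now let an opponent answer each action $a$ with a reply $b$ from a nonempty set $\mathcal B(x,a)$. In such an *alternating game*, $Z$ is the set of feasible triples $(x,a,b)$, and
$$(Tv)(x)=\max_{a\in\mathcal A(x)}\ \min_{b\in\mathcal B(x,a)}(\mathcal Qv)(x,a,b). \tag{3}$$
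The minimum cannot be absorbed into $\mathcal Q$, because even the lexicographic minimum is discontinuous.

A stationary strategy of the opponent is a choice $\sigma(x,a)\in\mathcal B(x,a)$. We put $(T_{\pi\sigma}v)(x)=(\mathcal Qv)(x,\pi(x),\sigma(x,\pi(x)))$ and write $v_{\pi\sigma}$ for its fixed point. The strategy $\pi$ is myopic for $v$ if it attains the maxima in (3). The strategy $\sigma$ is myopic for $v$ if it attains the minima for all $(x,a)$.

**Theorem 2.2** *Consider an alternating game on an arbitrary set of states. Assume that (i) the ordering is two-sided; (ii) $\mathcal Q$ is a monotone contraction; (iii) each $\mathcal A(x)$ is finite; and (iv) each set $\{(\mathcal Qv)(x,a,b):b\in\mathcal B(x,a)\}$ is compact. Then* (a) *the operator (3) has exactly one fixed point $v^*$ in $V$; and* (b) *if $\pi^*,\sigma^*$ are myopic for $v^*$, then $v_{\pi^*\sigma^*}=v^*$, and each of them is an optimal response to the other among all history-dependent policies.*

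Since the opponent may have infinitely many replies, this includes worst-case problems in which a transition law is chosen from a compact set after each action.

When $\mathcal Q$ involves integration, it is defined only on measurable functions, and policies must be measurable too. Let $(X,\Sigma)$ be a measurable space, and let the players have fixed finite action sets $A$ and $B$. Taking $B$ to be a singleton gives the one-player case. In a *measurable game*, each $(\mathcal Q\,\cdot)(\cdot,a,b)$ maps bounded measurable functions to bounded measurable functions, and there is a transition kernel $p$ on $X$ such that
$$v=w\quad p(x,\cdot)\text{-a.e.}\qquad\text{implies}\qquad(\mathcal Qv)(x,\cdot,\cdot)=(\mathcal Qw)(x,\cdot,\cdot). \tag{4}$$
For controlled transition probabilities, $p$ can be their average over the actions.

By (4), $\mathcal Q$ extends to bounded universally measurable functions when $\mathcal R$ is separable: at the state $x$, replace the function by a measurable $p(x,\cdot)$-version. A *Markov strategy* is a sequence of stationary ones. A pair of Markov strategies is evaluated by $v_{\pi\sigma}=\lim_n T_{\pi_0\sigma_0}\cdots T_{\pi_n\sigma_n}v$. When $\mathcal Q$ is a contraction, this limit exists and does not depend on $v$.

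**Theorem 2.3** *Consider a measurable game. Assume that (i) $\mathcal R$ is separable; (ii) its ordering is two-sided and is a Borel subset of $\mathcal R\times\mathcal R$; and (iii) $\mathcal Q$ is a monotone contraction. Then:*

(a) *The operator (3) has exactly one bounded universally measurable fixed point $v^*$.*

(b) *There are universally measurable stationary $\pi^*,\sigma^*$ such that $v_{\pi\sigma^*}\le v^*\le v_{\pi^*\sigma}$ in every state, for all universally measurable Markov strategies $\pi,\sigma$.*

(c) *Suppose also that $X$ is standard Borel, and that $(y,x)\mapsto(\mathcal Qw(y,\cdot))(x,a,b)$ is Borel whenever $Y$ is standard Borel and $w:Y\times X\to\mathcal R$ is bounded and Borel. Then $v^*$ is Borel, and $\pi^*,\sigma^*$ can be chosen Borel.*

The transition law needs no density and no continuity in the state.

## 3 Learning optimal policies in infinite problems

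In a finite ADP with a two-sided ordering, parts (c) and (d) of Theorem 2.1 show that policy iteration stops at an optimal policy, as in Sargent and Stachurski [2025, Theorem 5.4]. One might hope that some repair of value iteration or Q-learning converges in the infinite case. This is impossible even for deterministic problems.

By a *learner* we mean a possibly randomized procedure that, in each round, inspects the rewards and transitions of finitely many states. It then recommends an action for the starting state $s$ and announces an estimate of $v^*(s)$.

**Proposition 3.1** *There is a family of deterministic problems satisfying Theorem 2.1, with a common countable state space, at most two actions per state and three lexicographic criteria, with the following property. For every learner, there is a problem on which the probability of an optimal recommendation does not tend to one, and a problem on which the estimate does not converge to $v^*(s)$ in probability.*

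*Proof.* The problems are indexed by $\omega\in\{0,1\}^{\mathbf N}$ and have discount factor $1/2$. In $s$ one may *quit*, ending the process with reward $(0,0,1)$, or move to $c_0$ with reward zero. In $c_n$ one may move to $c_{n+1}$ with reward zero, or *commit*, moving to $e_n$ with reward $(0,1,0)$. From $e_n$ the process moves to $e_{n+1}$ with reward $(-\omega_n,0,0)$.

Let $I$ be the set of sequences with infinitely many ones. If $\omega\in I$, committing always makes the first component negative. Quitting is then the only optimal action in $s$, and $v^*(s)_3=1$. If $\omega\notin I$, committing late enough returns $(0,c,0)$ with $c>0$. Quitting is then not optimal, and $v^*(s)_3=0$.

Let $f_t(\omega)$ be the probability that the learner recommends quitting in round $t$. For a fixed random seed, the recommendation is determined by the finitely many coordinates inspected, so it is locally constant in $\omega$. By dominated convergence, $f_t$ is continuous. If the learner succeeded on every problem, $f_t$ would converge pointwise to the indicator of $I$, which is nowhere continuous. But by Baire's theorem, a pointwise limit of continuous real functions on a complete metric space has a point of continuity. For the estimates, let $f_t$ be the probability that the third component of the estimate exceeds $1/2$. ∎

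Category arguments of this kind are familiar in hypothesis testing [Dembo and Peres, 1994].

## 4 Worked examples

**The heiress.** Take lexicographic $\mathbf R^2$ and two states $x,y$. The only action in $y$ has value $(1,0)+v(y)/2$. The two actions in $x$ have values $(1,0)$ and $(0,1)+v(y)/2$. This $\mathcal Q$ is a monotone contraction acting componentwise. For $n\ge1$,
$$(T^n0)(y)=(2-2^{1-n},0),\qquad (T^n0)(x)=(1,0),$$
whereas $v^*(x)=(1,1)$. The set of actions maximizing the first criterion does stabilize, but it differs from the corresponding set at the limit. Theorem 2.1 applies here, while the theorem of Gábor et al. does not.

**Ranked criteria.** Let $(f_i)$ be a well-ordered family of upper semicontinuous real functions separating the points of $\mathcal R$. Compare two returns by the first $f_i$ on which they differ. This ordering is countably transitive. Indeed, let $r_n$ increase and converge to $r\ne r_0$, and let $f_i$ be the first function that is not constant on $\{r,r_0,r_1,\dots\}$. Then $f_i(r_n)$ is nondecreasing and at most $f_i(r)$, so $f_i(r_0)<f_i(r)$. If the $f_i$ are continuous, the ordering is two-sided.

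For example, Theorem 2.3 covers games with the lexicographically ranked risk-sensitive criteria
$$(\mathcal Qv)(x,a,b)_i=R_i(x,a,b)+\frac{\gamma_i}{\theta_i}\log\int e^{\theta_i v_i(y)}P(dy\mid x,a,b),\qquad i=1,\dots,n,$$
where the rewards are bounded and measurable, $0<\gamma_i<1$ and $\theta_i\ne0$. To check monotonicity, let $v\le w$ and take the first component in which they differ with positive probability. The earlier components of the action values agree, and this one is strictly larger for $w$.

The same argument applies to the discounted propagation of return distributions on a compact interval, with the 1-Wasserstein metric, when $f_k$ is $(-1)^{k+1}$ times the $k$th moment. Thus moment optimality in the sense of Jaquette [1973] is attained by stationary strategies in measurable alternating games.

**An ordering with no continuous first criterion.** Order $K=[-2,-1]\cup[1,2]$ by
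$$\{-2\}<[1,2)<(-2,-1]<\{2\},$$
keeping the usual ordering within each block. A monotone sequence eventually stays in one block, from which one sees that this ordering is two-sided. By the first-difference argument above, so is the lexicographic ordering of $\mathcal R=K^{\mathbf N}$, with metric $\sup_n2^{-n}|r_n-r'_n|$. Prefixing a symbol is a monotone contraction of $\mathcal R$, so Theorem 2.2 applies to finitely branching games whose moves are labelled by $K$.

This ordering is not complete: the sequences starting in $[1,2)$ have no least upper bound. Moreover, every continuous nondecreasing $f:\mathcal R\to\mathbf R$ is constant, because for all tails $r,r'$,
$$f(2,r)=\lim_{t\uparrow2}f(t,r)\le\lim_{t\downarrow-2}f(t,r')=f(-2,r').$$

**Two-sidedness cannot be dropped.** Order $\mathbf R$ as usual, except that $0$ is moved to the top. This is countably transitive: take $f_1$ to be the indicator of $\{0\}$ and $f_2(r)=r$. Consider one state and two actions, with values $v/2$ and $1$. Both $0$ and $1$ are fixed points of $T$, so Theorem 2.1(d) needs its extra assumption. If the opponent makes the choice instead, then $T0=1$ and $T1=1/2$. These are the only candidates for a fixed point, so there is none, and Theorem 2.2 needs the assumption as well.

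**Finiteness in Theorem 2.2 cannot be replaced by compactness.** In lexicographic $\mathbf R^2$, let $a\in[0,1]$, and let the two replies return $(0,-a)$ and $(a,-2)$. The minimum is $(0,-a)$ for $a>0$ and $(0,-2)$ for $a=0$. It has no maximum over $a$.

## 5 Conclusions

Countable transitivity is exactly the property of a total ordering under which all monotone contracting problems with compact sets of action values have optimal stationary policies. Neither order completeness nor the convergence of value iteration is needed. With the two-sided property, the Bellman equation has a unique solution, also in alternating games and on measurable state spaces. These are existence results, and Proposition 3.1 shows that no generally convergent learning algorithm can accompany them. We have not settled the measurable case for infinite action sets, or for one player when the ordering is only countably transitive.

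## Appendix

We begin with two known consequences of countable transitivity. Their duals hold when the ordering is two-sided.

**(F1)** *A nonempty compact set $K\subset\mathcal R$ has a greatest element* [Smith, 1974, Kukushkin, 2008]. The closures of the sets $\{s\in K:s\ge r\}$, $r\in K$, are nested, nonempty and compact, so they share a point $m$. Given $r_0\in K$, we can therefore choose $r_{n+1}\ge r_n$ in $K$ within $1/(n+1)$ of $m$. Hence $r_0\le m$.

**(F2)** *If $G$ is a monotone contraction of $V$ with fixed point $g$, and $v\le Gv$, then $v\le g$* [Gábor et al., 1998]. The sequence $G^nv$ increases and converges to $g$.

### Proof of Theorem 2.1

By (F1), the first form of (iv) implies the second. So the maxima in (2) exist, and $(Tv)(x)$ majorizes the closure of the set of action values.

*Step 1: the attainable returns.* Put $L_x=\{v_\pi(x):\pi\in\Pi\}$ and $L=\prod_xL_x$. The evaluations are uniformly bounded, so $L$ is a bounded subset of $V$.

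Every $w\in L$ is the evaluation of a single policy. To see this, choose $\pi_y$ with $v_{\pi_y}(y)=w(y)$ for each $y$, and let $\pi$ follow $\pi_y$ on the sequences that start at $y$. Then $\pi(y)=\pi_y(y)$ and $\pi^y=(\pi_y)^y$, so $v_\pi=w$ by (1). The first action of a policy at $x$ and its continuation after $x$ can be prescribed independently. Hence
$$L_x=\{(\mathcal Qw)(x,a):w\in L,\ a\in\mathcal A(x)\}. \tag{5}$$

*Step 2: a candidate.* Call $E\subset\mathcal A(x)$ *small* if some $l\in L_x$ is strictly greater than $(\mathcal Qw)(x,a)$ for all $w\in L$ and $a\in E$. Subsets of small sets are small. The union of two small sets is small because the ordering is total. By (5), $\mathcal A(x)$ is not small. The complements of the small sets thus form a proper filter. Extend it to an ultrafilter $\mathcal U_x$, which then contains no small set. (When $\mathcal A(x)$ is finite, this amounts to choosing one action $a$ for which $\{a\}$ is not small.)

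By (iv), the limit
$$(Fv)(x)=\lim_{a\to\mathcal U_x}(\mathcal Qv)(x,a)$$
exists for every $v\in V$. Bounds on distances pass to ultrafilter limits, so $F$ is a $\gamma$-contraction of $V$. Let $z$ be its fixed point. We do not need $F$ to be monotone.

*Step 3: $z$ majorizes every evaluation.* Fix $\beta\in(\gamma,1)$, and fix $c>0$ with $d(w,z)\le c$ for all $w\in L$. We prove by induction on $n$:

$(C_n)$ *For every $x$ and $l\in L_x$ there is $l'\in L_x$ with $l'\ge l$ and $d(l',z(x))\le c\beta^n$.*

For $n=0$ take $l'=l$. Assume $(C_n)$, and let $l\in L_x$. Since $z=Fz$, the set
$$E=\{a\in\mathcal A(x): d((\mathcal Qz)(x,a),z(x))\le c(\beta-\gamma)\beta^n\}$$
belongs to $\mathcal U_x$, so it is not small. There are therefore $a\in E$ and $w\in L$ with $(\mathcal Qw)(x,a)\ge l$. Apply $(C_n)$ to $w(y)$ in every state $y$. Because $L$ is a product, this gives $w'\in L$ with $w'\ge w$ and $d(w',z)\le c\beta^n$.

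Put $l'=(\mathcal Qw')(x,a)$. Then $l'\in L_x$ by (5), $l'\ge l$ by monotonicity, and
$$d(l',z(x))\le\gamma c\beta^n+c(\beta-\gamma)\beta^n=c\beta^{n+1}.$$
This proves $(C_{n+1})$.

Applying $(C_1),(C_2),\dots$ in succession to any $l\in L_x$ gives $l\le l_1\le l_2\le\cdots$ with $l_n\to z(x)$. By (i), $l\le z(x)$. Hence $v_\pi\le z$ for all $\pi\in\Pi$.

*Step 4: the conclusions.* Suppose $v\le Tv$, and let $\pi$ be myopic for $v$. By (F2) and Step 3,
$$v\le v_\pi\le z. \tag{6}$$
The point $z(x)=(Fz)(x)$ lies in the closure of $\{(\mathcal Qz)(x,a):a\in\mathcal A(x)\}$, so $z\le Tz$. Let $\pi^*$ be myopic for $z$. Then (6) gives $z=v_{\pi^*}$, so $\pi^*$ is optimal and $Tz=T_{\pi^*}z=z$. Together with (6), this proves (a) with $v^*=z$.

A stationary $\pi$ has $v_\pi=v^*$ exactly when $T_\pi v^*=v^*=Tv^*$, which is (b). Part (c) follows from (F2) with $G=T_{\pi'}$, and from $T_{\pi'}v_{\pi'}=v_{\pi'}$. For (d), let $Tv=v$. Then $T_{\pi^*}v\le v$, so $v^*\le v$ by the dual of (F2), while $v\le v^*$ by (a).

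For the converse, let $r_n$ increase and converge to some $r<r_0$. The sequence is not eventually constant, so the compact set $K=\{r,r_0,r_1,\dots\}$ has no greatest element. The one-state problem with $\mathcal A(x)=K$ and $(\mathcal Qv)(x,a)=a$ has no optimal policy. ∎

### Proof of Theorem 2.2

A *patching* of a family of functions is obtained by partitioning $X$ and using one member of the family on each piece. We need the following extension of (F2).

**Lemma A.1** *Let the ordering be countably transitive, let $G$ be a monotone contraction of $V$ with fixed point $g$, and let $W\subset V$ be bounded. If each member of $W$ is majorized by a patching of $\{Gw:w\in W\}$, then $w\le g$ for all $w\in W$.*

*Proof.* Let $W_0=W$, and let $W_{n+1}$ be the set of patchings of $\{Gw:w\in W_n\}$. Suppose that $W$ lies within distance $c$ of $g$ and that $G$ has contraction factor $\gamma$. Then $W_n$ lies within distance $c\gamma^n$ of $g$.

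We claim that each member of $W_n$ is majorized by a member of $W_{n+1}$. For $n=0$ this is the hypothesis. Suppose it holds for $n$, and let $u\in W_{n+1}$ be patched from functions $Gw_i$ with $w_i\in W_n$. Choose $w_i'\in W_{n+1}$ with $w_i'\ge w_i$. Patching the functions $Gw_i'$ on the same pieces gives a member of $W_{n+2}$ that majorizes $u$.

Every $w\in W$ thus begins an increasing sequence converging to $g$, and $w\le g$ follows. ∎

Below, $\pi$ and $\sigma$ are stationary, and $(T_\pi v)(x)=\min_b(\mathcal Qv)(x,\pi(x),b)$. The minimum exists by the dual of (F1). Fix $r^\circ\in\mathcal R$ and regard it also as a constant function. All the $v_{\pi\sigma}$ take their values in the closed ball $K^\circ$ of radius $d(\mathcal Qr^\circ,r^\circ)/(1-\gamma)$ around $r^\circ$.

*Step 1: best replies.* Fix $\pi$, and apply Theorem 2.1 with the reversed ordering to the opponent's problem. This gives a strategy $\sigma_\pi$ such that $u_\pi:=v_{\pi\sigma_\pi}$ satisfies $T_\pi u_\pi=u_\pi$.

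*Step 2: selection.* There is a strategy $\bar\pi$ with the following property:
$$\text{for all }\pi\text{ and }x\text{ there is }\pi'\text{ with }\pi'(x)=\bar\pi(x)\text{ and }u_{\pi'}(x)\ge u_\pi(x). \tag{7}$$
Otherwise there would be a state $x$ and, for each $a\in\mathcal A(x)$, a strategy $\pi_a$ such that $u_{\pi_a}(x)>u_{\pi'}(x)$ whenever $\pi'(x)=a$. Among the finitely many $\pi_a$, let $\pi'$ have the greatest value $u_{\pi'}(x)$. Taking $a=\pi'(x)$ gives a contradiction.

*Step 3: $\bar\pi$ has the greatest guarantee.* Let $G=T_{\bar\pi\sigma_{\bar\pi}}$, whose fixed point is $u:=u_{\bar\pi}$. For $\pi,x,\pi'$ as in (7),
$$u_\pi(x)\le u_{\pi'}(x)=(T_{\pi'}u_{\pi'})(x)=(T_{\bar\pi}u_{\pi'})(x)\le(Gu_{\pi'})(x).$$
Lemma A.1 therefore applies to the family of all $u_\pi$, and gives $u_\pi\le u$ for every $\pi$.

*Step 4: existence.* Let $\pi$ be myopic for $u$. Then
$$u=T_{\bar\pi}u\le Tu=T_\pi u\le T_{\pi\sigma_\pi}u,$$
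so $u\le u_\pi$ by (F2). By Step 3, $u=u_\pi$. Hence $Tu=T_\pi u_\pi=u$.

*Step 5: uniqueness.* Let $v$ and $w$ be fixed points of $T$. Take $\pi$ myopic for $v$ and $\sigma$ myopic for $w$. Then $v\le T_{\pi\sigma}v$ and $T_{\pi\sigma}w\le w$. By (F2) and its dual, $v\le v_{\pi\sigma}\le w$. Exchanging $v$ and $w$ completes the proof of (a).

For (b), note that $T_{\pi^*\sigma^*}v^*=v^*$. Fixing either of the two strategies leaves the other player with an ADP whose optimal value operator fixes $v^*$, and for which that player's strategy is myopic. Parts (b) and (d) of Theorem 2.1, with the ordering reversed for the opponent, show that this strategy is optimal. ∎

### Proof of Theorem 2.3

We first solve the Bellman equation almost everywhere for suitable measures, and then use uniqueness to join the solutions. Optimality relative to a measure, and universally measurable policies, are classical devices for real returns [Blackwell, 1965, Bertsekas and Shreve, 1978].

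*Solving almost everywhere.* Call a probability measure $\nu$ on $X$ *closed* if $\nu p\ll\nu$. For such a $\nu$, let $V_\nu$ be the space of $\nu$-classes of bounded measurable functions, with the essential supremum metric and the almost everywhere ordering. This space is complete.

A $\nu$-null set is $p(x,\cdot)$-null for $\nu$-almost every $x$. By (4), $\mathcal Q$ therefore acts on classes. It remains monotone and contracting, as one sees by setting both arguments equal to $r^\circ$ on the exceptional null set. Myopic strategies are measurable if ties are broken in a fixed order, since the ordering is Borel and $\mathcal R$ is separable.

We claim that $T$ has exactly one fixed point $z_\nu$ in $V_\nu$. We follow the proof of Theorem 2.2, allowing only measurable strategies, and only patchings over countable measurable partitions. The proofs of (F2) and Lemma A.1 are then unchanged. Steps 1 and 2 need new arguments.

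Suppose first that Step 1 is available, and fix versions of the $u_\pi$. Any family of measurable sets has a countable subfamily whose union contains every member up to a null set: take a countable union of maximal measure. We call this union an *essential union*, and define essential intersections dually. Put
$$S(a,\pi,\pi')=\{x:\pi'(x)=a,\ u_{\pi'}(x)\ge u_\pi(x)\}.$$
Let $E(a,\pi)$ be an essential union of these sets over $\pi'$. Let $E(a)$ be an essential intersection of the $E(a,\pi)$ over $\pi$. Let $P$ be the countable set of strategies used in these intersections, for all $a\in A$. Outside a single null set,
$$S(a,\pi,\pi')\subset E(a,\pi)\qquad\text{for all }a\in A\text{ and }\pi,\pi'\in P.$$

Suppose that a point $x$ outside this null set lies in no $E(a)$. For each $a$, choose $\pi_a\in P$ with $x\notin E(a,\pi_a)$. Among these strategies let $\pi'$ have the greatest value $u_{\pi'}(x)$, and put $a=\pi'(x)$. Then $x\in S(a,\pi_a,\pi')$, so $x\in E(a,\pi_a)$, a contradiction. The sets $E(a)$ thus cover $X$ up to a null set.

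Let $\bar\pi(x)$ be the first $a$ with $x\in E(a)$, and a fixed action if there is none. For any $\pi$, almost every $x$ lies in $E(\bar\pi(x),\pi)$. So for each $\pi$, (7) holds almost everywhere with countably many strategies $\pi'$, each used on a measurable set. This is what Lemma A.1 requires, and Steps 3–5 go through in $V_\nu$.

It remains to supply Step 1. If the opponent has only one action, Step 1 is Banach's fixed point theorem. The argument just given therefore solves every one-player problem in $V_\nu$, and the solution is the evaluation of a measurable stationary policy. Apply this, with the reversed ordering, to the action values $(x,b)\mapsto(\mathcal Qv)(x,\pi(x),b)$. This gives Step 1 in general and proves the claim. Since $z_\nu$ is an evaluation, it has a version with values in $K^\circ$.

*Joining the solutions.* For a probability measure $\mu$, put
$$\hat\mu=\sum_{n\ge0}2^{-n-1}\mu p^n.$$
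This measure is closed, and $\mu\ll\hat\mu$. Let $\nu_x=\hat\delta_x$, where $\delta_x$ is the point mass at $x$. No measurable $\nu_x$-null set contains $x$, so
$$v^*(x):=z_{\nu_x}(x)$$
does not depend on the version chosen. It lies in $K^\circ$.

Let $\nu$ be closed, let $z$ be a version of $z_\nu$, and let $N=\{Tz\ne z\}$. Since $\nu p^n\ll\nu$ for every $n$,
$$\int\nu_x(N)\,\nu(dx)=\hat\nu(N)=0.$$
For $\nu$-almost every $x$, the function $z$ is therefore a fixed point in $V_{\nu_x}$, and uniqueness gives $v^*(x)=z(x)$. Thus
$$v^*=z_\nu\quad\nu\text{-a.e., for every closed }\nu. \tag{8}$$
Taking $\nu=\hat\mu$ for arbitrary $\mu$ shows that $v^*$ is universally measurable. Now take $\nu=\nu_x$. Both $\delta_x$ and $p(x,\cdot)$ are absolutely continuous with respect to it, so (4) and (8) give
$$(Tv^*)(x)=(Tz)(x)=z(x)=v^*(x).$$

The extension of $\mathcal Q$ preserves universal measurability. Indeed, if $v'$ is a measurable $\mu p$-version of $v$, then $\mathcal Qv=\mathcal Qv'$ at $\mu$-almost every state. The extension is monotone and contracting, by the same modification on null sets as before. Step 5 thus applies to bounded universally measurable functions, which completes (a).

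Let $\pi^*,\sigma^*$ be myopic for $v^*$, with ties broken in a fixed order. They are universally measurable. For any Markov strategy $\pi$ we have $T_{\pi_n\sigma^*}v^*\le v^*$ for all $n$. The sequence $T_{\pi_0\sigma^*}\cdots T_{\pi_n\sigma^*}v^*$ therefore decreases from $v^*$, and two-sidedness gives $v_{\pi\sigma^*}\le v^*$. The other inequality in (b) is dual.

*Borel measurability.* Fix a countable algebra generating $\Sigma$ and a countable dense subset of $K^\circ$. Let $\mathcal S$ be the countable set of simple functions built from them, and let $Y=\mathcal S^{\mathbf N}$. For $y=(s_n)\in Y$, put $w_y(x)=\lim_ns_n(x)$ if this limit exists, and $w_y(x)=r^\circ$ otherwise. Then $w$ is bounded and jointly Borel. For any probability measure, every Borel function with values in $K^\circ$ is an almost everywhere limit of members of $\mathcal S$, and so agrees almost everywhere with some $w_y$.

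By the hypothesis of (c), and because $x\mapsto\nu_x$ is a kernel, the set
$$H=\{(x,y):Tw_y=w_y\ \ \nu_x\text{-a.e.}\}$$
is Borel. Its section at each $x$ is nonempty, and $v^*(x)=w_y(x)$ for all $(x,y)\in H$. The graph of $v^*$ is therefore the image of $H$ under a Borel map, so it is analytic. A function between standard Borel spaces whose graph is analytic is Borel [Kechris, 1995, Theorem 14.12]. Hence $v^*$ is Borel, and so are the myopic strategies chosen above. ∎
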